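\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\EPPT}{E_{\operatorname{PPT}}}
\newcommand{\Eone}{E_{\operatorname{PPT}}^{(1)}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{A short proof of the corrected formula for the exact PPT entanglement cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exact PPT entanglement cost is the least rate of maximal entanglement from
which perfect copies of a bipartite state can be made by channels that
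completely preserve positivity of the partial transpose. Wang and Wilde stated
that this cost always equals the $\kappa$-entanglement. That statement is false,
as Lami, Mele, and Regula discovered, and we include a refutation that can be
checked by hand. A correct single-letter formula for finite-dimensional states
was later found by Mele, Sen, and Lami. We give a short proof of their formula
that starts from the definition of the cost and quotes only semi-definite
programming duality. Its central step is one explicit weighted average. We also
determine the cost of states on separable Hilbert spaces: it is infinite if the
$\kappa$-entanglement is infinite, and otherwise it is the limit of the
finite-dimensional formula along local truncations.
\end{abstract}

\maketitle

\textit{Introduction.}---Two distant parties can prepare an entangled state only
by consuming entanglement that they already share. The amount consumed per copy
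is the entanglement cost, one of the basic quantities of entanglement theory
\cite{BDSW96}. It is hard to evaluate when the free operations are local
operations and classical communication. Following Rains \cite{R01}, one therefore
often allows all channels that completely preserve positivity of the partial
transpose (C-PPT-P channels), since these are described by semi-definite
constraints.

Exact preparation by such channels was first studied by Audenaert, Plenio, and
Eisert \cite{APE03}. Wang and Wilde \cite{WW20} introduced the
$\kappa$-entanglement $E_\kappa$, which is given by a semi-definite program (SDP),
and showed that it controls the one-shot cost. Their main theorem asserts that the
asymptotic cost $\EPPT$ equals $E_\kappa$ for every state. \emph{This theorem is
false, so it cannot be proved as stated.} Lami, Mele, and Regula \cite{LMR25} found
a counterexample, and an erratum \cite{WW24} retains only the equality of $\EPPT$
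with the regularization of $E_\kappa$.

The underlying claim, that one single-copy SDP gives the cost of a
finite-dimensional state, has since been restored with a different SDP.
Reference~\cite{LMR25} constructed two hierarchies of SDPs that converge to the
cost from below and from above. Brinster \textit{et al}.\ \cite{BKKBW26} showed
that no fixed level of the lower hierarchy is exact in all dimensions, and Song,
Zong, and Yang \cite{SZY26} found an exact level for two qutrits. Mele, Sen, and
Lami \cite{MSL26} proved that level $\lfloor D/2\rfloor$ is exact in total
dimension $D$. Theirs is the closest earlier work. They prove a compression lemma
for the tail of a dual solution whose slacks obey a linear bound, and a counting
argument locates such a tail. They then return to the primal problem and appeal to
\cite{LMR25}, which builds on the regularized formula of \cite{WW20}.

In this paper, we give a direct proof of the formula of \cite{MSL26}, at the same
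level of the hierarchy. One weighted average turns any feasible point of the lower
SDP into a feasible point of the upper SDP, with no increase in value. This
replaces the compression lemma, the search for a tail, and the return from the
dual to the primal. The link to the operational task is also proved in full, with
no twirling, no regularized $E_\kappa$, and no convergence estimate. We then treat
separable Hilbert spaces, the generality in which the theorem of \cite{WW20} was
stated. To our knowledge, the averaging argument and this extension are new. All
proofs are in the Supplemental Material below.

We first fix notation. Systems are finite-dimensional unless stated otherwise.
The partial transpose on Bob's system is written $X^\Gamma$ or $\Gamma(X)$. It is
a linear involution that acts factorwise on tensor products of bipartite
operators, and
\begin{equation}
I^\Gamma=I,\qquad \tr X^\Gamma=\tr X,\qquad \tr[X^\Gamma Y^\Gamma]=\tr[XY].
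\end{equation}
We call $X$ PPT if $X\geq0$ and $X^\Gamma\geq0$, and we abbreviate
$-S\leq X\leq S$ as $\pm X\leq S$. A bipartite channel $\Lambda$ is C-PPT-P if
$\Gamma\circ\Lambda\circ\Gamma$ is completely positive.

\medskip
\textit{One-shot exact entanglement cost.}---Let
$\Phi^m=\frac1m\sum_{i,j=1}^m\ket{ii}\!\bra{jj}$. The one-shot and asymptotic
costs of a state $\rho$ are
\begin{align}
\Eone(\rho)&:=\log_2\inf\{m\in\mathbb{N}:\ \Lambda(\Phi^m)=\rho
\text{ for some C-PPT-P channel }\Lambda\},\\
\EPPT(\rho)&:=\limsup_{n\to\infty}\tfrac1n\Eone(\rho^{\otimes n}).
\end{align}
We compare them with the hierarchies of \cite{LMR25}, written as follows.

\begin{definition}[Chains]
A chain of length $q\geq1$ from $S_0$ is a sequence $S_0,\ldots,S_q$ of Hermitian
operators with
\begin{equation}\label{eq:chain}
\pm S_{j-1}^\Gamma\leq S_j\qquad(1\leq j\leq q).
\end{equation}
Its value is $\tr S_q$, and it is closed if $S_q^\Gamma\geq0$. For $X\geq0$, let
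$\xi_q(X)$ be the infimum of the values of all chains of length $q$ from $X$. Let
$\kappa_q(X)$ be the same infimum over closed chains.
\end{definition}

By \eqref{eq:chain}, we have $S_j\geq0$ for $j\geq1$, and the traces are
non-decreasing. Both quantities are SDPs in $q$ matrix variables, and
$\xi_q\leq\kappa_q$. In the notation of \cite{LMR25,MSL26}, $\xi_q$ is
$\chi_{q-1}$. Closed chains of length one give the $\kappa$-entanglement:
\begin{equation}\label{eq:Ekappa}
E_\kappa(\rho):=\log_2\inf\{\tr S:\ S\geq0,\ \pm\rho^\Gamma\leq S^\Gamma\}
=\log_2\kappa_1(\rho).
\end{equation}

\begin{proposition}\label{prop:oneshot}
For every state $\rho$ on a separable Hilbert space and every $q\geq1$,
\begin{equation}
\kappa_q(\rho)\leq 2^{\Eone(\rho)}\leq q\,\kappa_q(\rho)+2 .
\end{equation}
\end{proposition}

For the upper bound, we add up the members of a closed chain with alternating
partial transposes and insert the sum into the channel of \cite{APE03}. The case
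$q=1$ of this bound is in \cite{WW20}, and the same alternating sum is used in
\cite{BKKBW26} for the relative entropy of entanglement.

\medskip
\textit{Closing a chain.}---The quantity $\xi_q$ is multiplicative under tensor
products, and $\kappa_q$ is submultiplicative. Proposition~\ref{prop:oneshot}
therefore gives the bounds $\log_2\xi_q\leq\EPPT\leq\log_2\kappa_q$ of
\cite{LMR25}. The main step is to show that they meet.

\begin{proposition}\label{prop:close}
Let $X\geq0$ act on a bipartite space of total dimension $D<\infty$. If $q>D/2$,
then $\kappa_q(X)=\xi_q(X)$.
\end{proposition}

The idea is to stop a chain at a random index $j<q$, and afterwards only to
transpose it. The weight of $j$ is inversely proportional to the trace
$\tr S_q-\tr S_j$ that stopping there saves, except that $j=0$ gets half weight.
The averaged sequence may violate \eqref{eq:chain}, but with these weights one
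added copy of the identity repairs all violations at once. Before normalization,
the repair costs $D$ in trace and the stopping saves $2q-1$.

\medskip
\textit{Exact entanglement cost.}---The two propositions yield the corrected form
of the main theorem of \cite{WW20}.

\begin{theorem}\label{thm:main}
Let $\rho$ be a state on $\mathbb{C}^{d_A}\otimes\mathbb{C}^{d_B}$. For every
integer $q>d_Ad_B/2$,
\begin{equation}\label{eq:main}
\EPPT(\rho)=\log_2\kappa_q(\rho)=\log_2\xi_q(\rho).
\end{equation}
\end{theorem}

The least admissible $q$ gives exactly the formula
$\EPPT=\log_2\chi_{\lfloor d_Ad_B/2\rfloor}$ of \cite{MSL26}. Since $\xi_q$ is
multiplicative, taking $q$ large also recovers the additivity of $\EPPT$ on
finite-dimensional states \cite{LMR25}.

The statement in \cite{WW20} is the first equality of \eqref{eq:main} with $q=1$.
It fails for the following two-qutrit state, which is the example of \cite{LMR25}
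up to a relabeling of the basis:
\begin{equation}\label{eq:example}
\pi:=\tfrac17\big(\proj{\varphi}+\proj{01}+\proj{10}+\proj{02}+\proj{20}\big),
\qquad \ket{\varphi}:=\ket{00}+\ket{11}+\ket{22}.
\end{equation}

\begin{proposition}[Counterexample]\label{prop:counter}
The state $\pi$ satisfies
\begin{equation}
\EPPT(\pi)\leq\log_2\frac{7+2\sqrt2}{7}<\log_2\frac{10}{7}\leq E_\kappa(\pi).
\end{equation}
\end{proposition}

In infinite dimensions, $E_\kappa$ still decides whether the cost is finite. Fix
local orthonormal bases, with Bob's basis defining $\Gamma$. Let $P_A^k$ and
$P_B^k$ project onto the first $k$ basis vectors (all of them, if there are
fewer), and set $P_k:=P_A^k\otimes P_B^k$.

\begin{theorem}\label{thm:infinite}
Let $\rho$ be a bipartite state on a separable Hilbert space, and regard
$\rho_k:=P_k\rho P_k$ as an operator on the range of $P_k$. If
$E_\kappa(\rho)=\infty$, then $\EPPT(\rho)=\infty$. Otherwise $\EPPT(\rho)$ is
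finite and
\begin{equation}
\EPPT(\rho)=\lim_{k\to\infty}\log_2\xi_{k^2}(\rho_k).
\end{equation}
\end{theorem}

\textit{Conclusions.}---The identity $\EPPT=E_\kappa$ is false. In total dimension
$D$ it becomes true when the single two-sided inequality in $E_\kappa$ is replaced
by a chain of more than $D/2$ of them. The proof consists of one explicit channel,
SDP duality, and one weighted average. The dimension enters only through the trace
of the identity that repairs the average. Some growth of the length is unavoidable
for $\xi_q$ \cite{BKKBW26}, and we have not determined the optimal growth.

\clearpage
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

Sections~\ref{sec:oneshot}--\ref{sec:main} contain the complete proof of
Theorem~\ref{thm:main}. Section~\ref{sec:counter} verifies the counterexample, and
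Section~\ref{sec:infinite} proves Theorem~\ref{thm:infinite}.

The following conventions matter only in infinite dimensions. There $\Gamma$ acts
on Hilbert--Schmidt operators by permuting matrix entries, and chains consist of
trace-class operators. Since $\Gamma$ fixes the diagonal entries,
$\tr X^\Gamma=\tr X$ whenever both operators are trace class. In a chain,
$S_j^\Gamma$ is trace class for $j<q$, because
$0\leq S_{j+1}+S_j^\Gamma\leq2S_{j+1}$. In a closed chain so is $S_q^\Gamma$,
because it is positive with summable diagonal.

\section{One-shot PPT exact entanglement cost}\label{sec:oneshot}

Recall that $(\Phi^m)^\Gamma=F/m$, where $F=\Pi_+-\Pi_-$ is the swap and $\Pi_\pm$
project onto the symmetric and antisymmetric subspaces.

\medskip
\begin{proof}[Proof of Proposition~\ref{prop:oneshot}]
Suppose that a C-PPT-P channel satisfies $\Lambda(\Phi^m)=\rho$. Put
$R:=\Lambda(I/m)$, so that $R\geq0$ and $\tr R=m$. Applying the positive map
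$\Gamma\circ\Lambda\circ\Gamma$ to $\pm F/m\leq I/m$ gives
$\pm\rho^\Gamma\leq R^\Gamma$. Thus $R$ is PPT, and
$\rho,R^\Gamma,R,R^\Gamma,\ldots$ is a closed chain of value $m$ and of any desired
length. This proves the lower bound.

For the upper bound, take a closed chain $S_0=\rho,S_1,\ldots,S_q$ and set
$K:=\sum_{j=1}^q\Gamma^{j-1}(S_j)$. Grouping the terms in pairs gives
\begin{align}
K&=S_1+(S_2^\Gamma+S_3)+(S_4^\Gamma+S_5)+\cdots\geq S_1,\\
K^\Gamma&=(S_1^\Gamma+S_2)+(S_3^\Gamma+S_4)+\cdots\geq0 .
\end{align}
Indeed, each bracket is positive by \eqref{eq:chain}, and a term left over at the
end equals $S_q^\Gamma\geq0$. Hence $K$ is PPT and $\pm\rho^\Gamma\leq K$. Its
trace $t$ satisfies $1\leq t\leq q\tr S_q$.

Let $\sigma:=K^\Gamma/t$ and $m:=\lceil t\rceil+1$. The measure-and-prepare channel
\begin{equation}
\Lambda(Z):=\tr[\Phi^mZ]\,\rho+\tr[(I-\Phi^m)Z]\,\sigma
\end{equation}
sends $\Phi^m$ to $\rho$, and
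\begin{equation}
(\Gamma\circ\Lambda\circ\Gamma)(Z)
=\tr[\Pi_+Z]\,\frac{(m-1)\sigma^\Gamma+\rho^\Gamma}{m}
+\tr[\Pi_-Z]\,\frac{(m+1)\sigma^\Gamma-\rho^\Gamma}{m}.
\end{equation}
Both fractions are positive, since
$(m+1)\sigma^\Gamma\geq(m-1)\sigma^\Gamma\geq K$. So $\Lambda$ is C-PPT-P, and
$m\leq q\tr S_q+2$. Now take the infimum over closed chains.
\end{proof}

\section{Properties of chains}\label{sec:chains}

\subsection{Dual representation and tensor products}

The next lemma is known \cite{LMR25}, and the expansion \eqref{eq:expand} appears
in the subadditivity argument of \cite{WW20}. We use Slater's theorem \cite{VB96}:
if a minimization SDP is bounded below and has a point at which all its matrix
inequalities are strict, then its Lagrange dual has the same value and attains it.

\begin{lemma}\label{lem:tensor}
Let $X,X'\geq0$ be trace class and let $q\geq1$. Then
$\kappa_q(X\otimes X')\leq\kappa_q(X)\kappa_q(X')$ whenever both factors are
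finite. In finite dimensions, $\xi_q(X\otimes X')=\xi_q(X)\xi_q(X')$.
\end{lemma}

\begin{proof}
If $\pm M\leq S$ and $\pm N\leq Y$, then
\begin{equation}\label{eq:expand}
2(S\otimes Y\pm M\otimes N)=(S+M)\otimes(Y\pm N)+(S-M)\otimes(Y\mp N)\geq0 .
\end{equation}
So the termwise tensor product of two chains is a chain, and it is closed if both
are. This makes $\kappa_q$ and $\xi_q$ submultiplicative.

Now let the dimensions be finite. The same expansion, with the trace of a product
in place of the tensor product, gives $\tr[MN]\leq\tr[SY]$. For two chains $(S_j)$
and $(Y_j)$ on one space, it follows that
$\tr[S_{j-1}Y_{j-1}]=\tr[S_{j-1}^\Gamma Y_{j-1}^\Gamma]\leq\tr[S_jY_j]$. Therefore
\begin{equation}\label{eq:weak}
\tr[XY_0]\leq\xi_q(X)\qquad\text{for every chain }Y_0,\ldots,Y_q
\text{ with }Y_q=I .
\end{equation}

Some such chain attains equality. To see this, note that
$S_j=(\|X^\Gamma\|_\infty+j)I$, $1\leq j\leq q$, is strictly feasible for
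$\xi_q(X)$. Slater's theorem supplies $V_j,W_j\geq0$ for which the affine function
\begin{equation}
\tr S_q-\sum_{j=1}^q\Big(\tr[V_j(S_j-S_{j-1}^\Gamma)]
+\tr[W_j(S_j+S_{j-1}^\Gamma)]\Big),\qquad S_0=X,
\end{equation}
of the Hermitian variables $S_1,\ldots,S_q$ has infimum $\xi_q(X)$. Put
$Y_{j-1}:=(V_j-W_j)^\Gamma$ and $Y_q:=I$. The coefficient of each variable $S_j$
must vanish, which says that $Y_j=V_j+W_j$. Hence $(Y_j)$ is a chain, and the
constant term $\tr[XY_0]$ equals $\xi_q(X)$.

Applying \eqref{eq:weak} to $X\otimes X'$ and to the tensor product of these
chains for $X$ and $X'$ gives $\xi_q(X)\xi_q(X')\leq\xi_q(X\otimes X')$.
\end{proof}

\subsection{Closing a chain}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
Given a chain $S_0=X,S_1,\ldots,S_q$, we construct a closed chain of length $q$
from $X$ whose value is no larger. Put $\delta_j:=\tr S_q-\tr S_j$, so that
$\delta_0\geq\cdots\geq\delta_q=0$. For $0\leq j<q$, the positive operator
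$S_{j+1}-S_j^\Gamma$ has trace at most $\delta_j$, and so
\begin{equation}\label{eq:deficit}
2S_j^\Gamma=(S_{j+1}+S_j^\Gamma)-(S_{j+1}-S_j^\Gamma)\geq-\delta_jI .
\end{equation}
If $\delta_{q-1}=0$, then $S_q=S_{q-1}^\Gamma$ and the chain is already closed.
Otherwise define the non-decreasing weights
\begin{equation}
w_0:=\frac1{\delta_0},\qquad w_j:=\frac2{\delta_j}\quad(1\leq j<q),
\end{equation}
and their tail sums $c_j:=w_j+\cdots+w_{q-1}$, with $c_q:=0$.

Let $H_{-1}:=0$ and $H_j:=w_jS_j+H_{j-1}^\Gamma$ for $0\leq j<q$. Every $H_j$ is
positive, because $H_0=w_0X\geq0$ and, for $j\geq1$,
\begin{equation}
H_j-H_{j-2}=w_jS_j+w_{j-1}S_{j-1}^\Gamma\geq w_{j-1}(S_j+S_{j-1}^\Gamma)\geq0 .
\end{equation}

The unnormalized average of the stopped chains is
$U_j:=c_jS_j+H_{j-1}^\Gamma$, for $0\leq j\leq q$. For $j<q$ it can also be
written as $U_j=c_{j+1}S_j+H_j$. Hence
\begin{align}
U_{j+1}-U_j^\Gamma&=c_{j+1}(S_{j+1}-S_j^\Gamma)\geq0,\label{eq:minus}\\
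U_{j+1}+U_j^\Gamma&=c_{j+1}(S_{j+1}+S_j^\Gamma)+2H_{j-1}+2w_jS_j^\Gamma
\geq-w_j\delta_jI,\label{eq:plus}
\end{align}
where the last step uses \eqref{eq:deficit}. The right side of \eqref{eq:plus} is
$-I$ for $j=0$ and $-2I$ for $j\geq1$. Consequently
\begin{equation}
T_0:=\frac{U_0}{c_0}=X,\qquad T_j:=\frac{U_j+I}{c_0}\quad(1\leq j\leq q)
\end{equation}
is a chain. It is closed, since $c_0T_q^\Gamma=H_{q-1}+I\geq0$. Its value satisfies
\begin{equation}
c_0\tr T_q=\sum_{j=0}^{q-1}w_j(\tr S_q-\delta_j)+D
=c_0\tr S_q-(2q-1)+D\leq c_0\tr S_q ,
\end{equation}
because $2q>D$. Thus $\kappa_q(X)\leq\xi_q(X)$, and the reverse inequality holds
by definition.
\end{proof}

\section{Long chains give the exact PPT entanglement cost}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tensor} and Proposition~\ref{prop:oneshot}, for every $n$,
\begin{equation}\label{eq:sandwich}
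\xi_q(\rho)^n=\xi_q(\rho^{\otimes n})\leq\kappa_q(\rho^{\otimes n})
\leq2^{\Eone(\rho^{\otimes n})}\leq q\,\kappa_q(\rho)^n+2 .
\end{equation}
Proposition~\ref{prop:close} gives $\kappa_q(\rho)=\xi_q(\rho)\geq\tr\rho=1$. Take
logarithms, divide by $n$, and let $n\to\infty$ with $q$ fixed.
\end{proof}

The last inequality in \eqref{eq:sandwich} does not use finite dimensionality or
the size of $q$. So for every state on a separable Hilbert space,
\begin{equation}\label{eq:upper}
\EPPT(\rho)\leq\log_2\kappa_q(\rho)\qquad(q\geq1).
\end{equation}

\section{Separation between $E_\kappa$ and $\EPPT$}\label{sec:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $S_0:=7\pi$. Then $S_0^\Gamma$ fixes each $\ket{ii}$. On the span of
$\ket{ij}$ and $\ket{ji}$ it acts as
\begin{equation}
\begin{pmatrix}1&1\\1&1\end{pmatrix}\ \text{ for }\{i,j\}=\{0,1\},\{0,2\},
\qquad
\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{ for }\{i,j\}=\{1,2\}.
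\end{equation}

We first bound the cost from above. The operator $S_1:=|S_0^\Gamma|$ is obtained
by replacing the last block with the identity. So $S_1^\Gamma=Q\oplus I_6$, where
$I_6$ acts on the vectors $\ket{ij}$ with $i\neq j$, and
\begin{equation}
Q=\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix}
\end{equation}
in the basis $\ket{00},\ket{11},\ket{22}$. The eigenvalues of $Q$ are $1$ and
$1\pm\sqrt2$. The negative one has unit eigenvector
$v=\frac12(\sqrt2,-1,-1)^T$, so $|Q|=Q+2(\sqrt2-1)vv^T$. The off-diagonal entries
of $|Q|$ are therefore $|Q|_{01}=|Q|_{02}=1/\sqrt2$ and $|Q|_{12}=(\sqrt2-1)/2$.

Put $S_2:=|S_1^\Gamma|=|Q|\oplus I_6$, which has trace $7+2\sqrt2$. Its partial
transpose is the direct sum of the non-negative numbers $|Q|_{ii}$ and three
$2\times2$ blocks with unit diagonal and off-diagonal entry $|Q|_{ij}\in[0,1]$.
Thus $S_0,S_1,S_2$ is a closed chain. Dividing it by $7$ and applying
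\eqref{eq:upper} proves the first inequality. The second is $2\sqrt2<3$.

To bound $E_\kappa$ from below, consider the vectors
\begin{equation}
\ket{u}=\ket{00}-\ket{11}-\ket{22},\quad
\ket{\psi_1}=\ket{01}+\ket{10},\quad
\ket{\psi_2}=\ket{02}+\ket{20},\quad
\ket{\psi_3}=\ket{12}-\ket{21}.
\end{equation}
Expanding shows that $\proj{u}+\sum_{i=1}^3(\proj{\psi_i})^\Gamma=I$. Every
$S\geq0$ with $\pm\pi^\Gamma\leq S^\Gamma$ therefore obeys
\begin{equation}
\tr S=\bra{u}S\ket{u}+\sum_{i=1}^3\bra{\psi_i}S^\Gamma\ket{\psi_i}
\geq\sum_{i=1}^3\big|\bra{\psi_i}\pi^\Gamma\ket{\psi_i}\big|=\frac{4+4+2}{7}.
\end{equation}
By \eqref{eq:Ekappa}, this is the third inequality.
\end{proof}

\begin{remark}
The superadditivity argument of \cite{WW20} infers $(V+W)\otimes(V'+W')\leq I$
from $V+W\leq I$ and $V'+W'\leq I$, although these sums need not be positive. For
the certificate above, $V+W=I-\proj{u}$ has the eigenvalue $-2$, so its tensor
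square has the eigenvalue $4$.
\end{remark}

\section{States acting on separable Hilbert spaces}\label{sec:infinite}

We need to know that the part of a PPT operator removed by a local truncation is a
difference of two small PPT operators.

\begin{lemma}\label{lem:truncate}
Let $X$ be a trace-class PPT operator. Then $X-P_kXP_k=M_k-N_k$ for trace-class
PPT operators $M_k,N_k$ with $\tr[M_k+N_k]\to0$.
\end{lemma}

\begin{proof}
Let $P$ be $P_A^k\otimes I$ or $I\otimes P_B^k$, and put $P^\perp:=I-P$. For $s>0$
let $L_\pm:=sP\pm s^{-1}P^\perp$. For any trace-class PPT operator $Z$,
\begin{equation}\label{eq:truncate}
Z-PZP=P^\perp ZP^\perp+\tfrac12L_+ZL_+-\tfrac12L_-ZL_- .
\end{equation}
Conjugation by a real diagonal local operator commutes with $\Gamma$. So
$P^\perp ZP^\perp$ and $\frac12L_\pm ZL_\pm$ are PPT, and their three traces add up
to at most $s^2\tr Z+(1+s^{-2})\tr[P^\perp Z]$.

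Apply \eqref{eq:truncate} first to $Z=X$ with Alice's projector, and then to
$Z=(P_A^k\otimes I)X(P_A^k\otimes I)$ with Bob's. Adding the two identities gives
a decomposition of the required form, with
\begin{equation}
\tr[M_k+N_k]\leq2s^2\tr X+(1+s^{-2})\eta_k,\qquad \eta_k:=\tr[(I-P_k)X].
\end{equation}
Since $\eta_k\to0$, the choice $s^2=\sqrt{\eta_k}+1/k$ makes this tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Tracing out $n-1$ copies maps a closed chain from $\rho^{\otimes n}$ to a closed
chain from $\rho$ of the same value. With Proposition~\ref{prop:oneshot}, this
gives
$\kappa_1(\rho)\leq\kappa_1(\rho^{\otimes n})\leq2^{\Eone(\rho^{\otimes n})}$ for
all $n$. So $E_\kappa(\rho)=\infty$ implies $\EPPT(\rho)=\infty$.

From now on let $E_\kappa(\rho)<\infty$. Then $\EPPT(\rho)<\infty$ by
\eqref{eq:upper}. Compression by $P_k^{\otimes n}$ is a positive map that commutes
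with $\Gamma$. It therefore sends a chain from $\rho^{\otimes n}$ to a chain from
$\rho_k^{\otimes n}$ of no larger value. By Lemma~\ref{lem:tensor} and
Proposition~\ref{prop:oneshot},
\begin{equation}
\xi_{k^2}(\rho_k)^n=\xi_{k^2}(\rho_k^{\otimes n})
\leq\kappa_{k^2}(\rho^{\otimes n})\leq2^{\Eone(\rho^{\otimes n})} .
\end{equation}
Hence $\xi_{k^2}(\rho_k)\leq2^{\EPPT(\rho)}$ for every $k$.

For the other direction, take a trace-class $S\geq0$ with
$\pm\rho^\Gamma\leq S^\Gamma$. Both $S+\rho$ and $S$ are PPT. Applying
Lemma~\ref{lem:truncate} to each and subtracting, we can write
$\rho-\rho_k=M_k-N_k$, where $M_k$ and $N_k$ are PPT and $C_k:=M_k+N_k$ satisfies
$\tr C_k\to0$. Then
\begin{equation}
\rho-\rho_k,\ C_k^\Gamma,\ C_k,\ C_k^\Gamma,\ \ldots
\end{equation}
is a closed chain of value $\tr C_k$ and of any desired length. Add it termwise to
a closed chain of length $k^2$ from $\rho_k$, extended by zero outside the range
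of $P_k$. The sum is a closed chain from $\rho$. The range of $P_k$ has dimension
at most $k^2$, so \eqref{eq:upper} and Proposition~\ref{prop:close} give
\begin{equation}
2^{\EPPT(\rho)}\leq\kappa_{k^2}(\rho)\leq\kappa_{k^2}(\rho_k)+\tr C_k
=\xi_{k^2}(\rho_k)+\tr C_k .
\end{equation}
The two bounds together show that $\xi_{k^2}(\rho_k)\to2^{\EPPT(\rho)}$.
\end{proof}

\end{document}
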